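\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof for the Optimal Subspace Model in the\\
Laplace Approximation of Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace Laplace approximation lets the parameters of a neural network vary in only a few directions. Faller and Martin determined the directions that best reproduce the predictive covariance of the full approximation, and showed that they are unique under an eigenvalue gap. We prove their theorem, including uniqueness, from the spectral theorem and orthogonal projection alone. One chain of inequalities shows that the proposed subspace is optimal, and its remainder term forces every other optimal subspace to coincide with it. The Eckart--Young--Mirsky theorem and the Woodbury identity, on which the original proof rests, are not needed. As a by-product, we obtain a sharp bound on the distance of a nearly optimal subspace from the optimal one.
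\end{abstract}

\section{INTRODUCTION}

A Bayesian neural network expresses its uncertainty through a distribution over its parameters. The Laplace approximation (LA) takes this distribution to be a Gaussian centred at the trained parameters \citep{MacKay1992}. After a linearization of the network, it yields a predictive covariance in closed form \citep{Immer2021}. For a network with $p$ parameters, however, this requires a $p\times p$ matrix. Subspace inference lowers the cost by keeping only $s\ll p$ directions \citep{Izmailov2019,Daxberger2021}, which raises the question of which directions to keep.

\citet[Theorem 1]{FM} answered this question for the Frobenius distance between predictive covariances. They gave a formula for an optimal subspace and proved that there is no other one if the $s$-th eigenvalue of the full predictive covariance exceeds the next. Their proof takes the optimal covariance, and its uniqueness, from the Eckart--Young--Mirsky theorem. It then has to work back from the covariance to the subspace. This is done by analysing a larger family of candidates, perturbed along the kernel of the Jacobian, and excluding the perturbations afterwards.

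Our goal is a proof that needs neither the quoted theorem nor the larger family. We contribute the following:
\begin{enumerate}
\item We give a short, self-contained proof of the whole theorem (Theorem~\ref{thm:main}). Optimality and uniqueness come from the same estimate.
\item We read off from this estimate that a nearly optimal subspace is close to the optimal one (Corollary~\ref{cor:angles}).
\end{enumerate}

Section~\ref{sec:recent} discusses earlier work and Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} states the results, and Section~\ref{sec:comparison} compares our argument with the original one. The complete proof of the theorem is in Appendix~\ref{app:proof}.

\section{RECENT WORK}
\label{sec:recent}

\textbf{Subspace Laplace Approximations.}
Theorem~\ref{thm:main} is due to \citet{FM}, whose Appendix~B contains the only proof of it that we know in the literature. We reuse their direct computation of the optimal covariance and, up to a sign, their auxiliary matrices $B$ and $K$. \citet{Fifen2026} use the optimal subspace as a baseline, and \citet{Raha2026} study optimality among subsets of the parameters. For linear inverse problems, \citet{Spantini2017} solve a related problem in which a posterior covariance is approximated by a low rank update of a prior covariance.

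\textbf{Low Rank Approximation.}
The best approximation of a matrix by one of lower rank is classical \citep{Eckart1936,Mirsky1960}, and so are the ingredients of our estimate. Projecting onto the column space of the approximation is a standard first step, cf.\ \citet[Lemma 2.2]{Gu2015}. Comparing eigenvalues by means of weights in $[0,1]$ with a bounded sum is the usual proof of the maximum principle of \citet{Fan1949}. Versions with a remainder term include the curvature lemma of \citet[Lemma 4.2]{VuLei2013} and the reverse Eckart--Young theorem of \citet[Theorem 3.4]{Gu2015}. In our version, the remainder is the quantity that controls the subspace in parameter space.

\textbf{Least Squares Residuals.}
The error of a subspace model is the residual covariance of a linear regression (see Section~\ref{sec:background}). This makes Theorem~\ref{thm:main} a close relative of the optimality of principal components as linear predictors \citep{Rao1964,Darroch1965,Okamoto1968}. Writing such an error as the Gram matrix of a residual is familiar from Nystr\"om approximations \citep{Gittens2011,Epperly2025}. The same idea underlies the Loewner bound of \citet[Lemma 2]{FM}, although their uniqueness proof does not use it. None of the results mentioned in this section is assumed below.

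\section{TERMINOLOGY AND BACKGROUND}
\label{sec:background}

\textbf{Setup.}
Consider a network with $C$ outputs and trained parameters $\hat\theta\in\RR^p$. Fix $n$ inputs $X$ and put $m=nC$. Let $J\in\RR^{m\times p}$ be the Jacobian of the concatenated outputs at $\hat\theta$, and let $\Psi\in\RR^{p\times p}$ be the posterior covariance of the LA. For our purposes, $J$ can be any matrix and $\Psi$ any symmetric positive definite matrix. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

\textbf{Predictive Covariances.}
A matrix $P\in\RR^{p\times s}$ of rank $s$ defines the subspace model $\theta=\hat\theta+P\mu$ with $\mu\in\RR^s$. The epistemic predictive covariances of the full model and of the subspace model are
\begin{equation}
\label{eq:cov}
\Sigma=J\Psi J\T,
\qquad
\Sigma_P=JP\,(P\T\Psi^{-1}P)^{-1}P\T J\T .
\end{equation}
\citet{FM} denote $J,\Sigma,\Sigma_P$ by $J_X,\Sigma_X,\Sigma_{P,X}$. An invertible $Q\in\RR^{s\times s}$ cancels from \eqref{eq:cov}, so that $\Sigma_{PQ}=\Sigma_P$. We call
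\[
E=\Sigma-\Sigma_P
\]
the error of $P$. For $\theta\sim\mathcal N(\hat\theta,\Psi)$, it is the conditional covariance of $J\theta$ given $P\T\Psi^{-1}\theta$. This interpretation is not needed in the proofs.

\textbf{Eigenvectors.}
Let $u_1,\dots,u_m$ be an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_m\ge0$, and set $\sigma_{m+1}=0$. We write
\[
U_s=(u_1,\dots,u_s),\qquad
\Lambda_s=\diag(\sigma_1,\dots,\sigma_s),\qquad
\tau=\sum_{i>s}\sigma_i^2 .
\]
Since $\Psi$ is positive definite, $\rank\Sigma=\rank J$. Hence $\sigma_s>0$ whenever $s\le\rank J$.

\section{THE OPTIMAL SUBSPACE MODEL}
\label{sec:main}

\subsection{Existence and Uniqueness}

The subspace model closest to the full LA is a solution of
\begin{equation}
\label{eq:problem}
\min_{P\in\RR^{p\times s},\ \rank P=s}\ \|\Sigma-\Sigma_P\|_F .
\end{equation}

\begin{theorem}[\citealp{FM}]
\label{thm:main}
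Let $1\le s\le\rank J$. For every invertible $Q\in\RR^{s\times s}$, the matrix
\begin{equation}
\label{eq:Pstar}
P^*=\Psi J\T U_sQ
\end{equation}
has rank $s$, satisfies $\Sigma_{P^*}=U_s\Lambda_sU_s\T$ and solves \eqref{eq:problem}. If $\sigma_s>\sigma_{s+1}$, then every solution of \eqref{eq:problem} has the form \eqref{eq:Pstar}.
\end{theorem}

The original statement assumes that $J$ has full rank and that $s\le\min(m,p)$. This is a special case of $s\le\rank J$, a condition that \citet{FM} also adopt for rank-deficient Jacobians.

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:proof}. The idea is to measure the error on each eigenvector separately. A subspace model can improve on $P^*$ along $u_{s+1},\dots,u_m$ only by making an error along $u_1,\dots,u_s$, and the gain is at most $\sigma_{s+1}^2/\sigma_s^2$ times the loss. In formulas, every $P$ of rank $s$ satisfies
\begin{equation}
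\label{eq:key}
\|E\|_F^2\ \ge\ \tau+\Big(1-\frac{\sigma_{s+1}^2}{\sigma_s^2}\Big)\|EU_s\|_F^2 .
\end{equation}
The first term is the squared error of $P^*$. The second term vanishes, under the gap condition, only if $P$ and $P^*$ have the same column space.

\subsection{Nearly Optimal Subspace Models}

In practice, $P^*$ can only be approximated, so a quantitative form of uniqueness is of interest. Let $\vartheta_1,\dots,\vartheta_s$ be the principal angles between the column spaces of $P$ and $P^*$ for the inner product $a\T\Psi^{-1}b$. That is, the $\cos\vartheta_j$ are the singular values of the matrix of inner products between orthonormal bases of the two spaces.

\begin{corollary}
\label{cor:angles}
Let $1\le s\le\rank J$. Every $P\in\RR^{p\times s}$ of rank $s$ satisfies
\[
\|\Sigma-\Sigma_P\|_F^2-\|\Sigma-\Sigma_{P^*}\|_F^2
\ \ge\ (\sigma_s^2-\sigma_{s+1}^2)\sum_{j=1}^s\sin^4\vartheta_j .
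\]
\end{corollary}

Appendix~\ref{app:angles} derives this from \eqref{eq:key} and shows that, in general, neither the constant nor the exponent can be improved.

\section{COMPARISON WITH THE ORIGINAL PROOF}
\label{sec:comparison}

\textbf{Optimality.}
\citet{FM} quote the Eckart--Young--Mirsky theorem together with its uniqueness statement. Here both are replaced by the single chain \eqref{eq:chain}, which proves \eqref{eq:key}. The proof therefore contains the whole optimization argument. It also never has to identify the covariance of an arbitrary minimizer, because the weaker information $EU_s=0$ is enough.

\textbf{Uniqueness.}
The original proof computes $\Sigma_P$ for all $P=(\Psi J\T U_s+K)Q$ with $JK=0$ by means of the Woodbury identity. It then shows, using a determinant argument, that every minimizer belongs to this family, and finally excludes $K\ne0$. Here these three steps are replaced by the identity \eqref{eq:gram}, which gives $K=0$ at once.

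\textbf{Other Routes.}
One can also shorten the original proof by whitening with $\Psi^{1/2}$, as is usual for Nystr\"om approximations. This turns $\Sigma_P$ into an orthogonal projector multiplied by $J\Psi^{1/2}$ and its transpose. The optimization then remains to be done, either by quoting Eckart--Young--Mirsky or by an argument such as \eqref{eq:chain}. Our proof of Theorem~\ref{thm:main} needs no matrix square root and no change of coordinates.

\section{CONCLUSION}

The optimal subspace of Faller and Martin can be derived from two elementary facts. A space of dimension $s$ can capture a total weight of at most $s$ from an orthonormal basis, and the error of a subspace model is the Gram matrix of a least squares residual. The first fact gives optimality, and the two together give uniqueness. The same estimate shows how far a subspace with a small excess error can be from the optimum.

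\appendix

\section{EXISTENCE AND UNIQUENESS OF THE OPTIMAL SUBSPACE MODEL}
\label{app:proof}

For convenience, we repeat Theorem~\ref{thm:main}.

\begin{theorem*}
Let $1\le s\le\rank J$. For every invertible $Q\in\RR^{s\times s}$, the matrix $P^*=\Psi J\T U_sQ$ has rank $s$, satisfies $\Sigma_{P^*}=U_s\Lambda_sU_s\T$ and solves \eqref{eq:problem}. If $\sigma_s>\sigma_{s+1}$, then every solution of \eqref{eq:problem} has this form.
\end{theorem*}

\begin{proof}
We compute the error of $P^*$, show that no $P$ does better, and then treat equality.

\medskip\noindent
\emph{1. The error of $P^*$.}
Put $P_0=\Psi J\T U_s$. Then
\[
JP_0=\Sigma U_s=U_s\Lambda_s,
\qquad
P_0\T\Psi^{-1}P_0=U_s\T\Sigma U_s=\Lambda_s .
\]
As $\Lambda_s$ is invertible, $P_0$ and $P^*=P_0Q$ have rank $s$. By \eqref{eq:cov}, $\Sigma_{P^*}=\Sigma_{P_0}=U_s\Lambda_sU_s\T$, and hence $\|\Sigma-\Sigma_{P^*}\|_F^2=\tau$.

\medskip\noindent
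\emph{2. No $P$ does better.}
Let $P$ have rank $s$, and let $d_i\in[0,1]$ be the distance from $u_i$ to the column space $V$ of $JP$. Since $\Sigma_Pu_i\in V$,
\[
\|Eu_i\|=\|\sigma_iu_i-\Sigma_Pu_i\|\ \ge\ \sigma_id_i .
\]
If $H$ is the orthogonal projector onto $V$, then $\sum_{i}(1-d_i^2)=\sum_i u_i\T Hu_i=\Tr H\le s$. Equivalently, $\sum_{i>s}(1-d_i^2)\le\sum_{i\le s}d_i^2$. These two facts and the ordering of the $\sigma_i$ give
\begin{equation}
\label{eq:chain}
\sum_{i>s}\big(\sigma_i^2-\|Eu_i\|^2\big)
\ \le\ \sigma_{s+1}^2\sum_{i>s}(1-d_i^2)
\ \le\ \sigma_{s+1}^2\sum_{i\le s}d_i^2
\ \le\ \frac{\sigma_{s+1}^2}{\sigma_s^2}\sum_{i\le s}\|Eu_i\|^2 .
\end{equation}
Because $\|E\|_F^2=\sum_i\|Eu_i\|^2$, this rearranges to \eqref{eq:key}, that is,
\[
\|E\|_F^2\ \ge\ \tau+\big(1-\sigma_{s+1}^2/\sigma_s^2\big)\|EU_s\|_F^2 .
\]
Thus $P^*$ solves \eqref{eq:problem}. If $\sigma_s>\sigma_{s+1}$, then every solution $P$ has $EU_s=0$.

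\medskip\noindent
\emph{3. If $EU_s=0$, then $P=P_0Q$.}
Consider the least squares residual
\[
K=P_0-PB,\qquad B=(P\T\Psi^{-1}P)^{-1}P\T J\T U_s\in\RR^{s\times s}.
\]
Multiplying out gives $P\T\Psi^{-1}K=0$ and $JK=EU_s$. Therefore
\begin{equation}
\label{eq:gram}
K\T\Psi^{-1}K=P_0\T\Psi^{-1}K=U_s\T JK=U_s\T EU_s=0 .
\end{equation}
As $\Psi^{-1}$ is positive definite, $K=0$, so $P_0=PB$. Since $P_0$ has rank $s$, the matrix $B$ is invertible, and $P=\Psi J\T U_sB^{-1}$.
\end{proof}

\subsection{A Remark on the Gap Condition}

The gap is also necessary for uniqueness. If $\sigma_s=\sigma_{s+1}$, we can exchange $u_s$ and $u_{s+1}$. Parts 1 and 2 then yield a second solution of \eqref{eq:problem}. Its covariance differs from $U_s\Lambda_sU_s\T$ because $\sigma_s>0$, so it is not of the form \eqref{eq:Pstar} for the original $U_s$.

\section{DISTANCE TO THE OPTIMAL SUBSPACE}
\label{app:angles}

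\begin{proof}[Proof of Corollary~\ref{cor:angles}]
The columns of $P(P\T\Psi^{-1}P)^{-1/2}$ and of $P_0\Lambda_s^{-1/2}$ are orthonormal bases of the two spaces for the inner product $a\T\Psi^{-1}b$. Their matrix of inner products is
\[
M=(P\T\Psi^{-1}P)^{-1/2}P\T J\T U_s\Lambda_s^{-1/2}.
\]
By \eqref{eq:cov} and $U_s\T\Sigma U_s=\Lambda_s$, we have $I_s-M\T M=\Lambda_s^{-1/2}U_s\T EU_s\Lambda_s^{-1/2}$. This symmetric matrix has the eigenvalues $\sin^2\vartheta_j$, so
\[
\sum_{j=1}^s\sin^4\vartheta_j
=\|\Lambda_s^{-1/2}U_s\T EU_s\Lambda_s^{-1/2}\|_F^2
\le\sigma_s^{-2}\|EU_s\|_F^2 .
\]
Inserting this into \eqref{eq:key} proves the claim.
\end{proof}

\paragraph{Sharpness.}
Take $s=1$, $\Psi=I_2$, $J=\diag(\sqrt{\sigma_1},\sqrt{\sigma_2})$ with $\sigma_1>\sigma_2\ge0$, and $P=(\cos\vartheta,\sin\vartheta)\T$ with $0\le\vartheta\le\pi/2$. The principal angle is $\vartheta$, and $E=Jww\T J\T$ with $w=(-\sin\vartheta,\cos\vartheta)\T$. Hence
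\[
\|E\|_F^2-\tau=(\sigma_1\sin^2\vartheta+\sigma_2\cos^2\vartheta)^2-\sigma_2^2 .
\]
The bound of Corollary~\ref{cor:angles} is attained at $\vartheta=\pi/2$, so its constant cannot be increased. For $\sigma_2=0$ it is attained at every $\vartheta$, so the exponent $4$ cannot be lowered.

\end{document}
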